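# Sharp Counterfactuals in Centralized School Choice: Beyond Partial Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evaluating an admission reform requires predicting a stable matching when the data determine each student's preferences only up to a set. Li and Mourifié (2025) characterize the possible stable matchings by linear inequalities when each set consists of the extensions of one partial order. We remove this hypothesis. In finite markets with strict priorities and no restrictions linking different students, we give necessary and sufficient linear inequalities for arbitrary preference sets, and we determine exactly which sets the original inequalities handle.

With $N$ students and $J$ programs, sharp bounds on linear outcomes and on cutoffs solve a mixed-integer program with $J\lceil\log_2(N+1)\rceil$ binary variables, in place of $N(J+1)$. The program has polynomial size when each preference set is a union of polynomially many partial-order sets. For large $J$, and $N$ at least a fixed power of $J$, polynomial-size formulations that serve all linear objectives need order $J\log N$ binary variables in the worst case. Finally, any two possible stable matchings are joined by a sequence of possible stable matchings that reassigns at most $J+1$ students per step. This limits the gaps in the identified set between its bounds.

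**Keywords:** Stable matching, School choice, Partial identification, Mixed-integer programming, Extended formulations.

**JEL Classification:** C14, C61, C78.

## 1 Introduction

Reforms of centralized admissions usually change priorities or capacities. Their effects depend on students' preferences, which submitted lists reveal only in part. A researcher who avoids parametric assumptions is left with a set of admissible preferences for each student, and hence with a set of matchings that could be stable after the reform. Policy conclusions rest on describing this set and optimizing over it.

Li and Mourifié (2025), henceforth LM, address this problem by adapting a formulation of Baïou and Balinski (2000). Their inequalities hold at every possible stable matching. Their main result, Theorem 2, shows that the inequalities are also sufficient when each student's admissible preferences are the extensions of a single partial order. Sharp bounds then solve an integer program with one binary variable per student–program pair.

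LM leave two questions open in footnotes to their Section 4.1. One is whether a tractable necessary and sufficient condition exists without structure on the preference sets. This matters within their own framework, since their robust undominated strategy assumption produces unions of two partial-order sets. The other is whether the exact linear program of Baïou and Balinski extends to partially identified preferences.

Related work comes from matching with ties or uncertain preferences. Optimization is NP-hard even with ties on one side (Manlove et al., 2002). In a model with ties and lower quotas, Boehmer and Heeger (2020) give algorithms that are polynomial for a fixed number of programs, together with parameterized hardness results. Aziz et al. (2020) observe that, when only one side is uncertain, a given matching can be tested one agent at a time. The integer programs of Ágoston et al. (2016) and Delorme et al. (2019) use cutoff or other auxiliary variables, but keep the assignment variables binary.

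In this paper, we study finite markets with $N$ students, $J$ programs and strict priorities. Each student has an arbitrary nonempty set of admissible preferences. As in LM, no restriction links the preferences of different students.

Our first contribution is a necessary and sufficient system of linear inequalities for arbitrary preference sets (Theorem 1). We also identify exactly the sets for which LM's inequalities are always sufficient, and the sets for which exponentially many inequalities in the assignment variables can be unavoidable (Theorem 2). In our running example, one student with two candidate partial orders makes LM's inequalities return the widest possible interval for a point-identified parameter.

Our second contribution reduces the integer part of the problem. Sharp bounds on linear outcomes and on cutoffs require only $J\lceil\log_2(N+1)\rceil$ binary variables (Theorem 3). The formulation has $O(NJ)$ constraints when each set is a union of at most two partial-order sets. For large $J$, and $N$ at least a fixed power of $J$, the order $J\log N$ is optimal among polynomial-size formulations that serve all linear objectives (Theorem 4). In the same range, an exact linear program has worst-case size $N^{\Theta(J)}$, which answers LM's second question. These lower bounds use no complexity-theoretic conjecture.

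Our final contribution concerns the values between the bounds. LM's theorem shows that the two endpoints are attained. We show that one can pass between them through possible stable matchings while moving at most $J+1$ students at a time, and that $J+1$ is best possible (Theorem 5). For population averages of bounded outcomes, the identified set therefore fills its interval up to an error $O(J/N)$.

Section 2 sets out the environment. Section 3 states the results and compares them with existing approaches. Section 4 concludes, and the appendices contain the proofs.

#### Notation and preliminaries

All orders are strict. For a total order $\succ$, we write $\max(\succ;F)$ for the best element of $F$, and $U(\succ,j)=\{l:l\succ j\}$. A *partial-order set* is the set of all total orders that extend a partial order $\succ^P$. For each $j$, such a set contains an order with
$$U(\succ,j)=\{l:l\succ^P j\}. \tag{1}$$
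To obtain it, list these elements first, then $j$, then the rest, ordering each group consistently with $\succ^P$.

## 2 Framework and matching environment

Let $\Omega$ be a set of $N$ students and $\mathcal J$ a set of $J$ programs. Let $\mathcal J_0=\mathcal J\cup\{0\}$, where $0$ is the outside option. Program $j$ has an integer capacity $q_j\ge1$, with $q_0=N$, and gives the students distinct scores $S_{\omega j}\in[0,1]$. Capacities and scores are those of the counterfactual. Write $H_{\omega j}=\{\omega':S_{\omega' j}>S_{\omega j}\}$.

A *matching matrix* is a matrix $d\in\{0,1\}^{\Omega\times\mathcal J_0}$ whose rows sum to one and whose $j$th column sums to at most $q_j$. We identify it with the assignment $\mu:\Omega\to\mathcal J_0$.

Program $j$ is *closed* to $\omega$ at $d$ if $q_j$ members of $H_{\omega j}$ are assigned to it, and *open* otherwise. The outside option and a student's own program are always open to her. A program that is open to a student is open to everyone who outranks her there. Let $B_\omega(d)\subseteq\mathcal J$ collect the open programs other than $0$, and put $F_\omega(d)=B_\omega(d)\cup\{0\}$. The matching is *stable* under a profile $(\succ_\omega)$ if
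$$\mu(\omega)=\max(\succ_\omega;F_\omega(d))\qquad\text{for all }\omega .$$
This restates individual rationality, no waste and no justified envy. Every profile has a stable matching (Gale and Shapley, 1962).

Each student has a nonempty set $\mathcal C_\omega$ of total orders on $\mathcal J_0$. Let $\mathcal D$ be the set of matching matrices that are stable under some profile in $\prod_\omega\mathcal C_\omega$. For a weight matrix $\gamma$, the identified set of $\theta=\gamma\cdot d$ is $\Theta=\{\gamma\cdot d:d\in\mathcal D\}$. Its minimum $\underline\theta$ and maximum $\overline\theta$ are the *sharp bounds*.

Let $U^*_\omega(j)=\bigcap_{\succ\in\mathcal C_\omega}U(\succ,j)$ be the options that $\omega$ certainly prefers to $j$. Because rows sum to one, LM's inequalities can be written as
$$\sum_{j:\ l\in U^*_\omega(j)}d_{\omega j}\ \le\ \frac1{q_l}\sum_{\omega'\in H_{\omega l}}d_{\omega' l}\qquad(\omega\in\Omega,\ l\in\mathcal J_0). \tag{2}$$
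A matching matrix satisfies (2) exactly when, for every $\omega$, all members of $U^*_\omega(\mu(\omega))$ are closed to $\omega$. LM prove that (2) is necessary for $d\in\mathcal D$, and sufficient if every $\mathcal C_\omega$ is a partial-order set.

**Example 1.** There are three programs, with $q_1=q_2=n$ and $q_3=1$. There are $n$ men with preference $1\succ2\succ0\succ3$, $n$ women with preference $2\succ1\succ0\succ3$, and one further student $\omega^*$. Program 1 ranks the women first, then $\omega^*$, then the men. Program 2 ranks the men first, then $\omega^*$, then the women.

The preference of $\omega^*$ extends at least one of the partial orders
$$\{2\succ3,\ 2\succ0\}\qquad\text{and}\qquad\{1\succ3,\ 1\succ0,\ 2\succ0\}.$$
LM's Proposition 5 yields this set for a student who submits the full-length list $1\succ2\succ0$, is known to consider the feasible set $\{0,2,3\}$, and regards program 1 as more selective than program 3.

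Let $\theta$ be the number of the $n$ men assigned to program 1. Program 2 is always open to the men, and program 1 to the women. The two groups therefore fill programs 1 and 2 in any stable matching, and $\omega^*$ receives $3$ or $0$. Under every admissible order she prefers program 1 or program 2 to her assignment. That program must be closed to her, which places all the women in program 1 and all the men in program 2. Hence $\Theta=\{0\}$.

However, $U^*_{\omega^*}(3)=\emptyset$. Assigning the men to 1, the women to 2 and $\omega^*$ to 3 satisfies (2), so the bounds from (2) are $[0,n]$. ∎

## 3 Set identification with arbitrary preference sets

### 3.1 Characterizing the counterfactual stable matchings

In Example 1, two programs together rule out an assignment that neither rules out alone. To record such restrictions, define for $B\subseteq\mathcal J$
$$L_\omega(B)=\{j\in\mathcal J_0:\ \text{every order in }\mathcal C_\omega\text{ ranks some element of }B\cup\{0\}\text{ above }j\}.$$
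The open sets depend only on $d$, and preferences can be selected student by student. A matching matrix therefore satisfies
$$d\in\mathcal D\iff \mu(\omega)\notin L_\omega(B_\omega(d))\ \text{ for all }\omega. \tag{3}$$
The first theorem turns this test into linear inequalities.

**Theorem 1.** *Let the sets $\mathcal C_\omega$ be arbitrary. A matching matrix $d$ belongs to $\mathcal D$ if and only if*
$$\sum_{j\in L_\omega(B)}d_{\omega j}\ \le\ \sum_{l\in B}\frac1{q_l-|T_l|}\sum_{\omega'\in H_{\omega l}\setminus T_l}d_{\omega' l} \tag{4}$$
*for every $\omega\in\Omega$, every $B\subseteq\mathcal J$, and all sets $T_l\subseteq H_{\omega l}$ with $|T_l|<q_l$.*

Call the $N(J+1)$ inequalities with $|B|\le1$ and $T_l=\emptyset$ the *short system*. They already imply (2).

The other inequalities need not be listed in advance. Given a matching matrix outside $\mathcal D$, the proof constructs a violated inequality from one question per student: can her assignment be her favorite open option?

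**Example 1 (continued).** We have $L_{\omega^*}(\{1,2\})=\{0,3\}$. With $T_1=T_2=\emptyset$, inequality (4) reads
$$d_{\omega^*0}+d_{\omega^*3}\le\tfrac1n\big(\#\text{women in program }1+\#\text{men in program }2\big).$$
It excludes the spurious matching found above. ∎

### 3.2 When a short system suffices

For a preference set $\mathcal C$, define $U^*(j)$ as above, and let
$$\mathcal U(j)=\{U(\succ,j):\ \succ\in\mathcal C,\ 0\notin U(\succ,j)\}.$$
Each member of $\mathcal U(j)$ is a set of programs whose closure would rationalize assignment to $j$.

**Definition 1.** The set $\mathcal C$ is *pairwise* if, for every $j\in\mathcal J_0$, either $0\in U^*(j)$ or $U^*(j)\in\mathcal U(j)$. It is *simple* if every nonempty $\mathcal U(j)$ has a member contained in all the others.

By (1), partial-order sets are pairwise. Pairwise sets are simple. Both notions are close to the expansion condition of Sen (1971), adjusted for an option that is always available.

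**Theorem 2.**

*(i) If every $\mathcal C_\omega$ is pairwise, then (2) characterizes $\mathcal D$ among matching matrices. If a set $\mathcal C$ is not pairwise, this fails in some market on the same programs in which one student has the set $\mathcal C$ and all other preferences are known.*

*(ii) If every $\mathcal C_\omega$ is simple, then the short system characterizes $\mathcal D$ among matching matrices.*

*(iii) Suppose $\mathcal C$ is not simple, and let $n\ge1$. There is a market on the same programs with at most $4n+J$ students, one with the set $\mathcal C$ and the others with partial-order sets, with the following property. Every system of linear inequalities in $d$ that characterizes $\mathcal D$ among matching matrices has at least $\binom{2n}{n}$ members.*

Part (i) gives the exact scope of LM's inequalities. Parts (ii) and (iii) form a dichotomy: simple sets never need more than $N(J+1)$ inequalities, while one student with any other set can force exponentially many.

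**Corollary 1.** *The preference sets of LM's Proposition 4 (robust undominated strategies) are pairwise, so (2) gives sharp bounds for them. The sets of their Proposition 5, which adds a selectivity ranking, need not be simple.*

### 3.3 Dimension reduction through cutoffs

Theorem 2(iii) concerns systems in $d$ alone. Auxiliary variables avoid this obstacle, and they also allow $d$ to be continuous.

Let $r_j(\omega)=|H_{\omega j}|+1$ be the rank of $\omega$ at $j$. For $j\in\mathcal J$, let $t_j(d)$ be the rank of the last student admitted if $j$ is full, and $N+1$ otherwise. The cutoff $c_j(d)$ is that student's score in the first case and $0$ in the second, as in Azevedo and Leshno (2016).

Put $\ell=\lceil\log_2(N+1)\rceil$ and fix distinct vectors $e_1,\dots,e_{N+1}\in\{0,1\}^\ell$. Impose the following constraints for all $\omega\in\Omega$ and $j\in\mathcal J$:
$$\lambda_{jt}\ge0,\qquad\sum_{t=1}^{N+1}\lambda_{jt}=1,\qquad\sum_{t=1}^{N+1}\lambda_{jt}e_t=\beta_j\in\{0,1\}^\ell, \tag{5a}$$
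$$z_{\omega j}=\sum_{t<r_j(\omega)}\lambda_{jt},\qquad c_j=\sum_{\omega'}S_{\omega' j}\lambda_{j,r_j(\omega')}, \tag{5b}$$
$$d\ge0,\qquad\sum_{l\in\mathcal J_0}d_{\omega l}=1,\qquad\lambda_{j,r_j(\omega)}\le d_{\omega j}\le1-z_{\omega j}, \tag{5c}$$
$$q_j(1-\lambda_{j,N+1})\le\sum_{\omega'}d_{\omega' j}\le q_j-\lambda_{j,N+1}, \tag{5d}$$
$$\sum_{l\in L_\omega(B)}d_{\omega l}\le\sum_{l\in B}z_{\omega l}\qquad(B\subseteq\mathcal J). \tag{5e}$$
The variables $\lambda_{j\cdot}$ select the cutoff of $j$, and $z_{\omega j}$ records whether $j$ is closed to $\omega$. Only $\beta$ is required to be binary.

Suppose now that $\mathcal C_\omega$ is the union of the partial-order sets of $\succ^1_\omega,\dots,\succ^m_\omega$. Setting $z_{\omega0}=0$, we can replace (5e) by
$$d_{\omega j}=\sum_{k=1}^m d^k_{\omega j},\qquad d^k_{\omega j}\ge0,\qquad\sum_{k=1}^m\ \sum_{i:\ l\succ^k_\omega i}d^k_{\omega i}\le z_{\omega l}\qquad(j,l\in\mathcal J_0). \tag{6}$$

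**Theorem 3.** *Let the sets $\mathcal C_\omega$ be arbitrary.*

*(i) Every linear function of $(d,c)$ has the same minimum and maximum over (5) as over $\{(d,c(d)):d\in\mathcal D\}$. The system has $J\lceil\log_2(N+1)\rceil$ binary variables and $O(N2^J)$ constraints.*

*(ii) If every $\mathcal C_\omega$ is a union of at most $m$ partial-order sets, replacing (5e) by (6) leaves these optima unchanged. The system then has $O(mNJ)$ variables and constraints, with the same binary variables.*

*(iii) The convex hull of $\mathcal D$ is the projection of a polyhedron with $O(NJ(N+1)^J)$ inequalities.*

For scale, LM's 2010 Chilean cohort has $N=97{,}138$ and $J=962$. Before any screening or subsampling, their program has about 93.5 million binary variables, while (5) has 16,354. These counts are not running times, and we report no computational experiments.

We next show that the number of binary variables cannot be reduced much further. A *formulation* consists of $p$ linear inequalities and any number of linear equations in $d$ and auxiliary variables, with $b$ of the variables required to be binary. It is *sharp* if minimizing $\gamma\cdot d$ over it gives $\underline\theta$ for every $\gamma$. It may depend on the market in any way, but not on $\gamma$.

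Call a student *optional at $j$* if her set consists of two orders, $j\succ0\succ\cdots$ and $0\succ j\succ\cdots$, with the same tail. This is a partial-order set.

**Theorem 4.** *There are constants $\kappa,C>0$ such that the following holds whenever $J\ge C$ and $N\ge J^C$. In some market with $N$ students and $J$ programs, every sharp formulation satisfies*
$$2^b(p+1)\ge N^{\kappa J}.$$
*In this market all programs rank the students identically, and each student either has known preferences or is optional at one program.*

If $p\le N^a$, the theorem gives $b\ge(\kappa J-a)\log_2N-1$. This matches Theorem 3(ii) up to a constant factor once $J\ge 4a/\kappa$ and $a\ge1$. Taking $b=0$ matches Theorem 3(iii) up to a constant factor in the exponent. The lower bound already holds under LM's partial-order hypothesis.

### 3.4 Values between the bounds

Sharp endpoints leave open whether intermediate values are possible. Large gaps might be expected, because one student can alter the outcome of deferred acceptance for everyone. In Example 1, if $\omega^*$ ranked the outside option first, the student-optimal stable matching would move all $2n$ other students. The next theorem shows that such jumps can always be bridged within $\mathcal D$.

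Let $\Delta=\max_\omega\max_{j,l}|\gamma_{\omega j}-\gamma_{\omega l}|$.

**Theorem 5.** *Let the sets $\mathcal C_\omega$ be arbitrary. Any two members of $\mathcal D$ are joined by a sequence in $\mathcal D$ whose consecutive terms differ in the assignments of at most $J+1$ students. Consequently, every point of $[\underline\theta,\overline\theta]$ lies within $(J+1)\Delta/2$ of $\Theta$. For every $J\ge1$ and $N\ge J+1$, neither constant can be reduced.*

For LM's gender gap in STEM enrollment, $\Delta\le1/\min(N_{\rm men},N_{\rm women})$. When both groups are large relative to $J$, the whole interval is therefore a close approximation to the identified set.

### 3.5 Comparison with existing approaches

LM's Theorem 4 bounds cutoffs from above by a generalized deferred acceptance algorithm. The algorithm counts an uncertain student at every program she might accept. It is fast, but its bounds need not be sharp, whereas those of Theorem 3 are.

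**Example 2.** Four students have scores $S_1>S_2>S_3>S_4$ at all programs, and $(q_1,q_2,q_3)=(1,1,2)$. Student 1 accepts programs 1 and 2 in an unknown order. Students 2, 3 and 4 have preferences $1\succ3\succ0$, $2\succ3\succ0$ and $3\succ0$. Unlisted programs are unacceptable.

The algorithm counts student 1 at both programs 1 and 2. It fills program 3 with students 2 and 3, and returns the upper bound $S_3$ for its cutoff. In both members of $\mathcal D$, only one of these two students attends program 3, and its cutoff is $S_4$. ∎

The two methods can be combined. If valid cutoff bounds leave $n_j$ candidates for $t_j$, the other $\lambda_{jt}$ can be deleted, and $\sum_j\lceil\log_2n_j\rceil$ binary variables suffice.

Several of our tools are borrowed. Test (3) is the observation of Aziz et al. (2020) in the present setting. The logarithmic encoding in (5a) is standard; see Vielma and Nemhauser (2011). Theorem 2(iii) uses the hiding sets of Kaibel and Weltge (2015).

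Theorem 4 combines the factorization argument of Yannakakis (1991), a lifting theorem of Kothari et al. (2017), and a degree bound for parity systems in the manner of Grigoriev (2001). Göös et al. (2018) use such systems to bound the size of linear programs for independent sets. Our part is the encoding in a market with few programs.

Theorem 5 uses rotations (Gusfield and Irving, 1989) and re-equilibration chains like those of Blum et al. (1997). Its closest precedent is the result of Manlove et al. (2002) that the *sizes* of weakly stable matchings form an interval of integers. Schwartz and Song (2024) bound the effect of one student when programs' priorities are nearly aligned. Theorem 5 allows all linear outcomes and all strict priorities.

## 4 Conclusion

Sharp counterfactual analysis of stable matchings does not require partial orders. With strict priorities and separate preference sets for each student, an explicit linear system characterizes the possible stable matchings. Only the cutoffs need to be treated as discrete, and consecutive identified values differ by at most the contribution of $J+1$ students.

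Our lower bounds are worst-case statements, and Theorem 4 does not cover formulations tailored to one objective. How the cutoff formulation performs on administrative data remains to be studied.

## Appendix A: Proofs of results in Sections 3.1 and 3.2

### A.1 Proof of Theorem 1

**If part.** Suppose $d\notin\mathcal D$. By (3), some $\omega$ has $\mu(\omega)\in L_\omega(B)$ for $B=B_\omega(d)$. For $l\in B$, let $T_l$ be the members of $H_{\omega l}$ assigned to $l$. Since $l$ is open to $\omega$, we have $|T_l|<q_l$. The left side of (4) is then one and the right side is zero.

**Only if part.** Let $d$ be stable under an admissible profile, and fix $\omega$, $B$ and $(T_l)$. The right side of (4) is nonnegative, so we may assume that the left side is one. Then $\omega$ prefers some $l\in B\cup\{0\}$ to $\mu(\omega)$. By stability $l$ is closed to her, so $l\in B$ and $q_l$ members of $H_{\omega l}$ attend $l$. At least $q_l-|T_l|$ of them lie outside $T_l$. The term for $l$ is therefore at least one. ∎

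### A.2 Proof of Theorem 2

Note that $j\in L_\omega(B)$ exactly when $B$ meets every member of $\mathcal U_\omega(j)$. By (3), $d\in\mathcal D$ exactly when, for every $\omega$, some member of $\mathcal U_\omega(\mu(\omega))$ contains only programs closed to $\omega$.

**Part (i).** Necessity of (2) follows from Theorem 1. Suppose all sets are pairwise and $d$ satisfies (2). For each $\omega$, the set $U^*_\omega(\mu(\omega))$ contains only closed programs. It thus omits $0$ and belongs to $\mathcal U_\omega(\mu(\omega))$. Hence $d\in\mathcal D$.

If $\mathcal C$ is not pairwise, there is a $j$ with $0\notin U^*(j)$ such that every $U(\succ,j)$, $\succ\in\mathcal C$, strictly contains $U^*(j)$. Give every program in $\mathcal J$ one seat. Let $\omega$ have the set $\mathcal C$ and the lowest priority everywhere, and assign her to $j$. Fill each $l\in U^*(j)$ with a student known to rank $l$ first. The programs closed to $\omega$ are exactly those in $U^*(j)$. This matching satisfies (2) but is not in $\mathcal D$.

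**Part (ii).** Necessity again follows from Theorem 1. Let $d$ satisfy the short system, fix $\omega$, and put $j=\mu(\omega)$. The inequality with $B=\emptyset$ shows that $\mathcal U_\omega(j)$ is nonempty. Let $U$ be its smallest member. For $l\in U$ we have $j\in L_\omega(\{l\})$, so the inequality with $B=\{l\}$ shows that $l$ is closed to $\omega$. Hence $d\in\mathcal D$.

**Part (iii).** Choose $j$ such that $\mathcal U(j)$ is nonempty and has no smallest member. Let $I$ be the intersection of its members. Then $\mathcal J\setminus I$ meets every member. Let $B$ be a minimal subset of $\mathcal J\setminus I$ with this property.

Minimality gives $j\notin B$. The set $B$ is nonempty, and it is not a singleton because it avoids $I$. Pick distinct $l_1,l_2\in B$.

Set $q_{l_1}=q_{l_2}=n+1$, and give the other programs in $\mathcal J$ one seat. The students are:

- a student $\omega$ with the set $\mathcal C$ and the lowest priority everywhere;
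- for each $l\in\mathcal J\setminus(B\cup\{j\})$, a student known to rank $l$ first;
- $2n$ students optional at $l_1$ and $2n$ students optional at $l_2$, each group indexed by $\{1,\dots,2n\}$.

For $X,Y\subseteq\{1,\dots,2n\}$ of size at most $n+1$, define $d(X,Y)$ as follows. Assign $\omega$ to $j$ and each student of the second kind to her first choice. Assign the members $X$ of the first optional group to $l_1$, the members $Y$ of the second to $l_2$, and the rest to $0$.

Every student other than $\omega$ receives her first choice under an admissible order. The programs in $\mathcal J\setminus\{j\}$ open to $\omega$ are the members of $B$ that are not full. By the minimality of $B$,
$$d(X,Y)\in\mathcal D\iff |X|=n+1\ \text{ or }\ |Y|=n+1.$$

The $\binom{2n}{n}$ matrices $d(X,X)$ with $|X|=n$ thus lie outside $\mathcal D$. Take two of them, indexed by $X\ne X'$, and choose $i\in X'\setminus X$. Then
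$$d(X,X)+d(X',X')=d(X\cup\{i\},X'\setminus\{i\})+d(X'\setminus\{i\},X\cup\{i\}).$$
Both matrices on the right belong to $\mathcal D$. A linear inequality valid on $\mathcal D$ therefore cannot be violated by both matrices on the left. Each $d(X,X)$ requires its own inequality. ∎

### A.3 Proof of Corollary 1

We recall LM's construction. A student submits a list $\succ^R$ ending with $0$, and is known to consider a family $\mathcal F$ of feasible sets, each containing $0$.

The first partial order is generated by placing, for each $F\in\mathcal F$, the best listed element of $F$ above the rest of $F$. The second is generated by those of these relations that join two listed options, together with $j\succ0$ for every listed $j\ne0$. Her preference set is either the first partial-order set or the union of the two. Only the union needs an argument.

Let $U^1(j)$ and $U^2(j)$ be the options above $j$ in the two partial orders. By (1), both are attained by admissible orders, and $U^*(j)=U^1(j)\cap U^2(j)$. It suffices to show that the two sets are nested. Every generating relation has a listed option on top, and relations between listed options agree with $\succ^R$. There are three cases.

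- If $j$ is unlisted, then $U^2(j)=\emptyset$.
- If $j=0$, then $U^2(j)$ contains every other listed option, so $U^1(j)\subseteq U^2(j)$.
- If $j\ne0$ is listed, chains of relations ending at $j$ involve only listed options other than $0$. The two generating relations agree on these, so $U^1(j)=U^2(j)$.

For the second assertion, the student $\omega^*$ of Example 1 has $\mathcal U(3)=\{\{1\},\{2\},\{1,2\}\}$, which has no smallest member. ∎

## Appendix B: Proofs of results in Section 3.3

### B.1 Proof of Theorem 3

**Part (i).** In (5a), $\beta_j$ is an extreme point of the cube and a convex combination of the distinct points $e_t$. Hence $\lambda_{j\cdot}$ puts all its weight on one index $t_j$. Every $t\in\{1,\dots,N+1\}^{\mathcal J}$ arises in this way.

Fix $t$, let $B_\omega=\{j\in\mathcal J:r_j(\omega)\le t_j\}$, and let $P(t)$ be the set of matrices $d$ satisfying (5c)–(5e). We have $z_{\omega j}=0$ for $j\in B_\omega$, and $z_{\omega j}=1$ for the other $j\in\mathcal J$.

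Rows sum to one, so (5e) is redundant unless $B\subseteq B_\omega$. Since $L_\omega$ is increasing, (5e) says exactly that
$$d_{\omega j}=0\qquad\text{for all }j\in L_\omega(B_\omega). \tag{7}$$
Thus $P(t)$ is defined by integer bounds on entries, row sums and column sums. The constraint matrix of such a transportation problem is totally unimodular, so $P(t)$ is the convex hull of its matching matrices.

For a matching matrix, (5c) and (5d) say exactly that $t(d)=t$. In that case $B_\omega(d)=B_\omega$ and $c=c(d)$, and by (3) condition (7) says that $d\in\mathcal D$. Therefore
$$P(t)=\operatorname{conv}\{d\in\mathcal D:t(d)=t\}. \tag{8}$$
Taking the union over $t$ proves the claim about optima. The counts follow by inspection.

**Part (ii).** Fix $t$ again. The last inequality in (6) is redundant when $z_{\omega l}=1$. The remaining ones say that $d^k_{\omega j}=0$ whenever some element of $B_\omega\cup\{0\}$ lies above $j$ in $\succ^k_\omega$. By (1), this happens for all $k$ exactly when $j\in L_\omega(B_\omega)$. Hence (6) is solvable exactly when (7) holds.

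**Part (iii).** By (8), $\operatorname{conv}\mathcal D$ is the convex hull of at most $(N+1)^J$ nonempty polytopes $P(t)=\{d:A_td\le a_t\}$, each with $O(NJ)$ inequalities. As in Balas (1998), it is the projection of the system
$$d=\sum_td^t,\qquad A_td^t\le\alpha_ta_t,\qquad\alpha_t\ge0,\qquad\sum_t\alpha_t=1. \qquad∎$$

### B.2 Two published results used for Theorem 4

For a nonnegative matrix $A$, let $\operatorname{rank}_+A$ be the least number of nonnegative rank-one matrices that sum to $A$. For $f:\{-1,1\}^n\to\mathbb R_{\ge0}$, let $\deg f$ be its degree as a multilinear polynomial. Let $\deg_+f$ be the least $r$ such that $f$ is a sum of nonnegative functions, each depending on at most $r$ coordinates.

**Lemma 1** (Kothari et al., 2017, Theorem 1.7 in the arXiv version). *There are constants $c_0,C_0>0$ and, for each power of two $Q$, a function $g:\{0,\dots,Q-1\}^2\to\{-1,1\}$ with the following property. If $f:\{-1,1\}^n\to\mathbb R_{\ge0}$ has mean one and $Q\ge n^{C_0}$, then the matrix*
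$$A_f(x,y)=f\big(g(x_1,y_1),\dots,g(x_n,y_n)\big),\qquad x,y\in\{0,\dots,Q-1\}^n,$$
*satisfies $\operatorname{rank}_+A_f\ge Q^{c_0(\deg_+(f+1/n)-8\deg f)}$.*

For a set $W$ of vertices in a graph, let $\delta(W)$ be the set of edges leaving $W$.

**Lemma 2** (Bollobás, 1988). *There is $h>0$ such that, for all large even $k$, some 3-regular graph on $k$ vertices has $|\delta(W)|\ge h|W|$ whenever $|W|\le k/2$.*

### B.3 Proof of Theorem 4

Take $C$ large and put $k=2\lfloor J/9\rfloor$. Let $G=(V,E)$ be a graph from Lemma 2. It is connected and has $n=3k/2$ edges. Let $Q$ be the largest power of two with $16kQ^4\le N$. Since $J\ge C$ and $N\ge J^C$,
$$Q>\big(N/(256k)\big)^{1/4}\ge N^{1/8}\ge n^{C_0}.$$

**Step 1: a matrix of large nonnegative rank.** For $T\subseteq E$ and $u\in\{-1,1\}^E$, write $\chi_T(u)=\prod_{e\in T}u_e$. Fix signs $(\epsilon_v)_{v\in V}$ with product $-1$, and define
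$$\nu_v=\frac{1-\epsilon_v\chi_{\delta(v)}}2,\qquad f=\frac{\sum_v\nu_v-1}{k/2-1}.$$
Since $\prod_v\chi_{\delta(v)}=1$, at least one $\nu_v$ equals one at every $u$. So $f$ is nonnegative, with mean one and degree three. We claim that $\deg_+(f+1/n)\ge hk/2$.

Define a linear functional $\Lambda$ on the basis $(\chi_T)$. If $T=\delta(W)$ with $|W|<k/2$, set $\Lambda(\chi_T)=\prod_{v\in W}\epsilon_v$. Such a $W$ is unique by connectedness. For all other $T$, set $\Lambda(\chi_T)=0$. Then $\Lambda(1)=1$ and $\Lambda(\nu_v)=0$, so
$$\Lambda(f+1/n)=\frac1n-\frac1{k/2-1}<0.$$
It suffices to show that $\Lambda(\psi)\ge0$ whenever $\psi\ge0$ depends only on a set $I$ of fewer than $hk/2$ edges.

The graph $G-I$ has a component with more than $k/2$ vertices. Otherwise, summing the expansion inequality over its components would give $2|I|\ge hk$. Pick $v_0$ in this component. Draw $u$ uniformly subject to $\chi_{\delta(v)}(u)=\epsilon_v$ for all $v\ne v_0$. These parity equations are independent, and hence solvable, because $G$ is connected.

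The expectation of $\chi_T(u)$ is $\prod_{v\in W}\epsilon_v$ if $T=\delta(W)$ with $v_0\notin W$, and zero if $T$ is not a cut. If $T=\delta(W)\subseteq I$ and $v_0\notin W$, then $W$ misses the large component, so $|W|<k/2$. Thus $\Lambda(\chi_T)=\mathbb E\chi_T(u)$ for all $T\subseteq I$, and $\Lambda(\psi)=\mathbb E\psi(u)\ge0$.

This proves the claim. By Lemma 1, for an absolute constant $\kappa>0$,
$$\operatorname{rank}_+A_f\ge Q^{c_0(hk/2-24)}\ge N^{\kappa J}. \tag{9}$$

**Step 2: the market.** Put $M=Q^3-1$. For each vertex $v$, write the three base-$Q$ digits of $i\in\{0,\dots,M\}$ as $(x^v_e(i))_{e\in\delta(v)}$. For each edge $e$, set $\sigma_{ve}=1$ at one endpoint and $\sigma_{ve}=-1$ at the other.

There are two *selector* programs $s_v,s'_v$ for each vertex, and one *counter* program for each element of $V\cup E$. This makes $9k/2\le J$ programs. For selectors $s$ and counters $l$, define functions $a_{sl}$ on $\{0,\dots,M\}$ by
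$$a_{s_v,v}(i)=a_{s'_v,v}(i)=i,\qquad a_{s_v,e}(i)=Qi+\sigma_{ve}x^v_e(i),\qquad a_{s'_v,e}(i)=Qi\qquad(e\in\delta(v)),$$
and $a_{sl}=0$ for all other pairs. Each function is nondecreasing and vanishes at zero. The capacities are
$$q_v=M,\qquad q_e=2QM,\qquad q_s=\sum_la_{sl}(M)\le4Q^4.$$

Each selector $s$ has $q_s$ students who are optional at $s$. It also has $M$ nonempty *blocks* of students. For each counter $l$, block $i$ contains $a_{sl}(i)-a_{sl}(i-1)$ students with the known preference $s\succ l\succ0\succ\cdots$. The blocks of $s$ contain $q_s$ students in total.

We have used at most $16kQ^4\le N$ students. To reach $N$ and $J$ exactly, add students who rank $0$ first and programs that everyone ranks below $0$. The common priority order places the optional students first, then all blocks numbered $M$, then those numbered $M-1$, and so on. The added students come last.

**Step 3: inequalities valid on $\mathcal D$.** Let $\omega^+(s,i)$ and $\omega^-(s,i)$ be the highest and lowest students in block $i$ of $s$. Define the affine function
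$$\pi(d)=\sum_{\omega\text{ in a block}}d_{\omega0}+\sum_{\text{counters }l}\Big(q_l-\sum_\omega d_{\omega l}\Big)+\sum_{s,i}\big(d_{\omega^+(s,i),s}-d_{\omega^-(s,i),s}\big).$$
In a stable matching, if a block student of $s$ attends $s$, then so does every block student of $s$ who outranks her. Every summand is therefore a nonnegative integer on $\mathcal D$.

Suppose $d\in\mathcal D$ and $\pi(d)=0$. Each selector $s$ then has an index $i_s\in\{0,\dots,M\}$ such that its blocks $1,\dots,i_s$ attend their counters and its other blocks attend $s$. All counters are full, so
$$\sum_sa_{sl}(i_s)=q_l\qquad\text{for every counter }l. \tag{10}$$
For a vertex $v$, this says $i_{s_v}+i_{s'_v}=M$. For an edge $e=vw$, it then says $x^v_e(i_{s_v})=x^w_e(i_{s_w})$. These common digits form a vector $x\in\{0,\dots,Q-1\}^E$, which we call the *label* of $d$.

Conversely, every $x$ determines indices $(i_s)$ satisfying (10). Assign the blocks accordingly, fill the remaining $\sum_la_{sl}(i_s)\le q_s$ seats of each selector with its optional students, and assign everyone else to $0$. Each student at a counter has her second choice and finds her selector closed. Every other student has her first choice under an admissible order. This gives $d^x\in\mathcal D$ with $\pi(d^x)=0$ and label $x$.

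For $y\in\{0,\dots,Q-1\}^E$, let $\nu_{v,y}(i)$ be the value of $\nu_v$ when $u_e=g(x^v_e(i),y_e)$ for $e\in\delta(v)$. Define the affine function
$$\phi_y(d)=R\,\pi(d)-1+\sum_v\Big[\nu_{v,y}(0)+\sum_{i=1}^M\big(\nu_{v,y}(i)-\nu_{v,y}(i-1)\big)\big(1-d_{\omega^+(s_v,i),s_v}\big)\Big].$$
If $d\in\mathcal D$ has $\pi(d)=0$ and label $x$, the bracket telescopes to $\nu_{v,y}(i_{s_v})$, and
$$\phi_y(d)=(k/2-1)A_f(x,y)\ge0. \tag{11}$$
The other members of $\mathcal D$ have $\pi(d)\ge1$. For a large enough constant $R$, every $\phi_y$ is therefore nonnegative on $\mathcal D$.

**Step 4: factorization.** Take a sharp formulation. By separation, each of its solutions has $d\in\operatorname{conv}\mathcal D$, so every $\phi_y$ is nonnegative on all solutions. The matrix $d^x$ is the unique minimizer of $-d^x\cdot d$ over $\operatorname{conv}\mathcal D$. It therefore extends to a solution $\xi^x$.

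Group the labels $x$ according to the values of the binary variables in $\xi^x$. There are at most $2^b$ groups. For each group, fixing those values leaves a nonempty polyhedron on which every $\phi_y$ is nonnegative. By Farkas' lemma, on this polyhedron $\phi_y$ equals a nonnegative combination of the constant $1$ and the slacks of the $p$ inequalities.

Evaluate these identities at the points $\xi^x$ and use (11). The rows of $A_f$ in one group then form a matrix of nonnegative rank at most $p+1$. Hence $\operatorname{rank}_+A_f\le2^b(p+1)$, and (9) completes the proof. ∎

## Appendix C: Proofs of results in Section 3.4

### C.1 Two lemmas for known preferences

Fix a profile and a stable matching $\mu$. For each full program $l\in\mathcal J$, let $w(l)$ be its lowest-priority student, and let
$$\operatorname{next}(l)=\max\big(\succ_{w(l)};F_{w(l)}(\mu)\setminus\{l\}\big).$$
Draw an arc from $l$ to $\operatorname{next}(l)$. The outside option and programs with vacancies have no outgoing arc. Call $\mu$ *terminal* if this graph has no cycle.

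The cycles are the usual rotations. We prove the facts we need for completeness.

**Lemma 3.** *(a) If the graph has a cycle, moving $w(l)$ to $\operatorname{next}(l)$ for each $l$ on the cycle gives a stable matching. At most $J$ students move, and each is worse off.*

*(b) Suppose $\mu$ is terminal and a new student $\omega$ arrives. Assign her to her favorite option $j$ among those open to her at $\mu$. Then move $w(l)$ to $\operatorname{next}(l)$ along every arc of the maximal path starting at $j$. The result is stable in the enlarged market.*

*Proof.* In both cases no program is visited twice. Each full program visited loses $w(l)$ and gains a student to whom it was open, who therefore outranks $w(l)$. In (b), the last option on the path gains a student, and it either has a vacancy or is $0$. Capacities are thus respected.

No program becomes open to a student to whom it was closed. Moreover, $l$ becomes closed to $w(l)$ whenever she moves. Hence every student's new assignment is her best element in a set containing all the options now open to her. This set is $F_{w(l)}(\mu)\setminus\{l\}$ for a displaced student $w(l)$, and the set of options open at $\mu$ for everyone else. The new matching is stable. Displaced students are worse off because $\mu$ was stable. ∎

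**Lemma 4.** *Each profile has exactly one terminal stable matching. Every stable matching reaches it by steps of the kind in Lemma 3(a).*

*Proof.* Each step makes some students worse off and none better off, so repeated steps end at a terminal matching. It remains to prove uniqueness.

Let $\mu\ne\mu'$ be stable. After exchanging their roles if necessary, the set $A=\{\omega:\mu(\omega)\succ_\omega\mu'(\omega)\}$ is nonempty. We show that $\mu$ is not terminal.

Let $K\subseteq\mathcal J$ consist of the programs that, for some student, are open at $\mu$ and closed at $\mu'$. Stability of $\mu'$ gives $\mu(A)\subseteq K$. Write
$$\operatorname{Out}(l)=\mu^{-1}(l)\setminus\mu'^{-1}(l),\qquad\operatorname{In}(l)=\mu'^{-1}(l)\setminus\mu^{-1}(l).$$

A program $l\in K$ is full at $\mu'$, so $|\operatorname{Out}(l)|\le|\operatorname{In}(l)|$. All its students at $\mu'$ outrank someone to whom it is open at $\mu$, so it is open to them at $\mu$. Stability of $\mu$ gives $\operatorname{In}(l)\subseteq A$. Therefore
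$$|A|\le\sum_{l\in K}|\operatorname{Out}(l)|\le\sum_{l\in K}|\operatorname{In}(l)|\le|A|.$$
Equality holds throughout. It follows that $\mu'(A)\subseteq K$, and that each $l\in K$ is full at $\mu$ and has $\operatorname{Out}(l)\subseteq A$.

Fix $l\in K$. At $\mu$, it is open exactly to $w(l)$ and the students who outrank her. It is closed to one of them at $\mu'$, and hence to $w(l)$. Thus $w(l)\in\operatorname{Out}(l)\subseteq A$.

Her assignment $l'=\mu'(w(l))$ therefore belongs to $K\setminus\{l\}$ and is open to her at $\mu$. Either $\operatorname{next}(l)=l'$, or she prefers $\operatorname{next}(l)$ to $l'$. In the second case $\operatorname{next}(l)$ is closed to her at $\mu'$ and open at $\mu$. In both cases $\operatorname{next}(l)\in K$. Since $K$ is finite and nonempty, it contains a cycle. ∎

### C.2 Proof of Theorem 5

Call two matchings adjacent if they differ for at most $J+1$ students. By Lemma 4, the stable matchings of any one profile form a connected set.

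Consider two admissible profiles that differ only for student $\omega$. Remove $\omega$ and take the terminal stable matching of the remaining market. Apply Lemma 3(b) once for each of her two preferences. This gives a stable matching for each profile. The two can differ only for $\omega$ and the students $w(l)$, $l\in\mathcal J$, so they are adjacent.

Any two profiles in $\prod_\omega\mathcal C_\omega$ are linked within this product by changing one student's preference at a time. Hence $\mathcal D$ is connected.

Along a path from a minimizer to a maximizer, $\gamma\cdot d$ changes by at most $(J+1)\Delta$ per step. Every point of $[\underline\theta,\overline\theta]$ is therefore within $(J+1)\Delta/2$ of $\Theta$.

For optimality, let programs $1,\dots,J$ have one seat each and the common priority order $\omega_0,\omega_1,\dots,\omega_J$. Student $\omega_0$ is optional at program 1. For $1\le i<J$, student $\omega_i$ has the preference $i\succ i+1\succ0\succ\cdots$, and $\omega_J$ has $J\succ0\succ\cdots$. Any further students rank $0$ first and have the lowest priorities.

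There are exactly two matchings in $\mathcal D$. In one, $\omega_0$ takes the outside option and each $\omega_i$ with $i\ge1$ attends program $i$. In the other, $\omega_0$ attends program 1 and each $\omega_i$ with $i\ge1$ receives her second choice. They differ for $J+1$ students. Taking $\gamma$ equal to the first matching matrix gives $\Delta=1$ and $\Theta=\{N-J-1,\,N\}$. ∎
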